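# The limit of Mann type iterative methods for one half-space and one rotation is PSPACE-hard to approximate

Claude

*Autonomous unpublished manuscript*

**Abstract** Mann type methods for split feasibility and fixed point problems converge to a common solution that is known only implicitly. We determine how accurately this solution can be predicted when the feasibility problem consists of $k$ homogeneous linear inequalities and the nonexpansive mapping is an orthogonal matrix. The data are rational, the dimension is part of the input, and the parameters of the method are constant. Let $R$ be the distance from the starting point to the solution set. For a single inequality, an explicit point lies within $R/2$ of the limit, while finding a point within $\varepsilon R$ is PSPACE-hard for every fixed $\varepsilon<1/2$. For fixed $k\ge2$ and starting points orthogonal to the fixed point set, the threshold is $\sqrt{1-1/k}$. For unrestricted $k$ it is $1$, which is attained by the nearest solution. Every fixed positive accuracy is attainable in polynomial space. Hardness also holds for variable parameters in fixed ranges, for the Mann type relaxed $CQ$ algorithm, and for the Douglas–Rachford algorithm applied to a subspace and one half of another subspace.

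**Keywords** Split feasibility problems · Fixed point problems · Mann type iterative methods · Douglas–Rachford algorithm · Hardness of approximation · Stochastic games

**Mathematics Subject Classification** 47H09 · 47J25 · 65K05 · 68Q17

## 1 Introduction

Consider closed convex sets $C$ and $Q$ in two real Hilbert spaces and a bounded linear operator $A$ between these spaces. The split feasibility problem of Censor and Elfving [8] asks for a point of $\Gamma=C\cap A^{-1}Q$. Byrne's $CQ$ algorithm [5] iterates the mapping
$$V_\lambda=P_C(I-\lambda A^*(I-P_Q)A),$$
and Xu [22] combined it with Mann's averaging [19].

Ceng, Ansari and Yao [7] added a nonexpansive mapping $S$ and sought a point of $\Omega=\mathrm{Fix}(S)\cap\Gamma$. Their Mann type extragradient-like algorithm is
$$y_n=(1-\beta_n)x_n+\beta_nV_{\lambda_n}x_n,\qquad x_{n+1}=\alpha_nx_n+(1-\alpha_n)SV_{\lambda_n}y_n. \tag{1.1}$$
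For this algorithm, and for a relaxed $CQ$ version that projects only onto half-spaces, they proved weak convergence to
$$z=\lim_{n\to\infty}P_\Omega x_n. \tag{1.2}$$
They described the limit of their viscosity algorithm directly in terms of the data. When the contraction is the constant $x_0$, that limit is $P_\Omega x_0$. Formula (1.2), in contrast, involves the whole orbit. Does $z$ have a usable description in terms of the data, at least approximately?

Fejér monotonicity gives
$$\|z-P_\Omega x_0\|\le R:=\operatorname{dist}(x_0,\Omega), \tag{1.3}$$
and it gives $z=P_\Omega x_0$ when $\Omega$ is affine. Certain variational descriptions have been excluded for cycles of periodic projections [1] and for the output of stochastic gradient descent [11].

There are also computational obstructions for other algorithms. Fearnley and Savani [12] proved that finding the solution returned by Dantzig's simplex rule is PSPACE-complete. Chatziafratis, Roughgarden and Wang [9] encoded polynomial-space computations in online gradient descent. Blondel and Tsitsiklis [4] proved that stability is NP-hard for systems with two linear pieces separated by a hyperplane. These dynamics need not be nonexpansive. A nonexpansive iteration never amplifies a perturbation, so one might expect its limit to be easy to locate roughly.

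We show that this expectation fails in the simplest nonlinear case, in which $S$ is a rotation and $\Gamma$ is a single half-space. An example is
$$x_{n+1}=\tfrac12(x_n+SP_\Gamma x_n).$$
In this case an explicit point is within $R/2$ of $z$, and achieving any smaller constant is PSPACE-hard. If the half-space is replaced by its boundary hyperplane, the limit is simply $P_\Omega x_0$. We know of no earlier hardness result for the limit of a Euclidean nonexpansive iteration with a bounded number of linear pieces.

We also find the threshold $\sqrt{1-1/k}$ for $k\ge2$ inequalities when $x_0\perp\mathrm{Fix}(S)$. It follows that, unless P = PSPACE, no polynomial-time prediction improves the constant in (1.3) for general polyhedral cones. These are worst-case statements. Our instances have growing dimension and exponentially small rotation angles.

Section 2 collects the facts that we need, chiefly a theorem of Condon, Feigenbaum, Lund and Shor [10] on games against chance. In Sect. 3 we construct Mann type iterations that decide quantified Boolean formulas. Section 4 derives the thresholds, and Sect. 5 treats the Douglas–Rachford algorithm.

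## 2 Preliminaries

From now on $C=\mathbb R^d$, $Q=(-\infty,0]^k$, $A$ is a nonzero $k\times d$ matrix, and $S$ is orthogonal. Thus
$$\Gamma=\{x:Ax\le0\},\qquad V_\lambda x=x-\lambda A^*(Ax)_+ .$$
We write $F=\mathrm{Fix}(S)$. Rational numbers are written in binary, and hardness refers to polynomial-time Turing reductions. QBF means closed quantified Boolean formula. Deciding the truth of a QBF is PSPACE-complete.

**Definition 2.1** Let $0<\kappa\le1/2$. A sequence $\{x_n\}$ is *$\kappa$-admissible* if
$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)S(x_n-A^*\mu_n)\qquad(n\ge0),$$
where

(a) $\alpha_n\in[\kappa,1-\kappa]$ and $\mu_n\in[0,\infty)^k$;

(b) $\|x_n-A^*\mu_n\|\le\|x_n\|$;

(c) $\|A\|^2\|\mu_n\|\ge\kappa\|(Ax_n)_+\|$.

This notion is unchanged if $A$ is multiplied by a positive number.

**Proposition 2.1**

(i) *If $\alpha_n\in[\kappa,1-\kappa]$, $\beta_n\in[0,1]$ and $2\kappa\le\lambda_n\|A\|^2\le2$, then the sequence (1.1) is $\kappa$-admissible.*

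(ii) *For an admissible sequence, $\|x_n-p\|$ is nonincreasing for every $p\in\Omega$, and*
$$P_Fx_{n+1}=P_Fx_n-(1-\alpha_n)P_FA^*\mu_n. \tag{2.1}$$

*Proof* For (i), take $\mu_n=\lambda_n\beta_n(Ax_n)_++\lambda_n(Ay_n)_+$. Condition (b) holds because $V_{\lambda_n}$ is nonexpansive and fixes $0$. Condition (c) follows from
$$\|(Ax_n)_+\|\le\|(Ay_n)_+\|+\|A(x_n-y_n)\|\le(\lambda_n^{-1}+\|A\|^2)\|\mu_n\|.$$

For (ii), the identity $P_FS=P_F$ gives (2.1). Hence $\langle x_n,p\rangle$ is nondecreasing for $p\in\Omega$. By (b), $\|x_n\|$ is nonincreasing. □

**Definition 2.2** A *game* consists of ordered bits $\sigma_1,\dots,\sigma_m$, a set $\Lambda$ of *chance* indices, and a nonempty list of constraints. A constraint $c$ is given by a set $I_c$ of indices and a nonempty set $\Sigma_c\subseteq\{0,1\}^{I_c}$. It is satisfied if $\sigma|_{I_c}\in\Sigma_c$, and its *arity* is $|I_c|$.

The bits are set in order. A chance bit is a fresh fair coin. Every other bit is chosen by a player, who sees the earlier bits and may randomize. The payoff $H(\sigma)$ is the fraction of satisfied constraints, and the *value* is the largest expected payoff.

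The game is *uniformly winnable* if the player has a strategy under which, for every $c$, the restriction $\sigma|_{I_c}$ is uniformly distributed on $\Sigma_c$.

We use the main theorem of [10] in its clause form.

**Theorem 2.1** [10] *There are $\delta_0>0$ and a polynomial-time transformation of QBFs into games whose constraints are disjunctions of at most three literals, such that true formulas give value $1$ and false formulas give value at most $1-\delta_0$.*

The next proof borrows the random permutation of colours from the zero-knowledge protocol of [15].

**Lemma 2.1** *For every $\epsilon>0$ there are an integer $r$ and a polynomial-time transformation of QBFs into games of arity at most $r$, such that true formulas give uniformly winnable games and false formulas give value at most $\epsilon$.*

*Proof* Start with the game of Theorem 2.1 and apply the usual reduction to 3-colouring [14]. The graph has a triangle $\mathsf T,\mathsf F,\mathsf N$, a triangle $x,\bar x,\mathsf N$ for each variable $x$, and a gadget of bounded size for each clause. A proper colouring of the triangles extends to a gadget exactly when some literal of its clause has the colour of $\mathsf T$.

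Encode each colour by two bits, so that one bit pattern is illegal. The player first colours $\mathsf T,\mathsf F,\mathsf N$. Then, for each variable $x$ in order, its coin is tossed if $x$ is a chance variable, and the player colours $x$ and $\bar x$. The gadgets are coloured last.

For each clause, list the following boundedly many constraints.

- For each edge of its gadget, of the triangles of its variables, and of the first triangle: the ends have distinct legal colours.
- For each chance variable $x$ of the clause: $\mathsf T$ and $\mathsf F$ have distinct legal colours, and $x$ has the colour of $\mathsf T$ or of $\mathsf F$ as its coin prescribes.

Suppose that the original value is $1$. The player follows a winning strategy and renames the colours by an independent uniform permutation. Each constraint of the first kind then sees a uniform element of its six satisfying patterns. Each constraint of the second kind sees a uniform element of its twelve.

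Conversely, any strategy in the new game gives one in the old game: set a player's variable to true when it has the colour of $\mathsf T$. A false clause forces a violation among its own constraints. So false formulas give value at most $1-\delta_1$, for an absolute constant $\delta_1>0$.

Finally, play $s$ disjoint copies in succession. As constraints, take all conjunctions of one constraint from each copy. Independent play preserves uniform winnability. The payoff is the product of the $s$ payoffs, so successive conditioning bounds the value for a false formula by $(1-\delta_1)^s$. This is at most $\epsilon$ for a suitable constant $s$. □

The following is the elementary superhedging inequality on a binary tree; compare [13].

**Lemma 2.2** *For a game of value $v_0$ there are functions $d_i$ with $|d_i|\le1/2$ such that, for every $\sigma$,*
$$H(\sigma)\le v_0+\sum_{i\in\Lambda}d_i(\sigma_1,\dots,\sigma_{i-1})(-1)^{\sigma_i}.$$

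*Proof* Let $v_i\in[0,1]$ be the optimal expected payoff from the position $\sigma_1,\dots,\sigma_i$. At a move of the player, $v_i\le v_{i-1}$. At a chance move, $v_i-v_{i-1}=d_i(-1)^{\sigma_i}$, where $d_i$ is half the difference of the two possible values of $v_i$. Sum over $i$. □

Our last lemma is a pruning argument of the kind used in [6,20].

**Lemma 2.3** *Fix $k\ge2$. Suppose that an oracle, given $k$ QBFs of which at most one is true, names a false one. Then QBFs can be evaluated in polynomial time with this oracle.*

*Proof* For any list of QBFs we can find at most $k-1$ strings, one of which is the list of their truth values. To do so, extend candidate prefixes one bit at a time. Whenever at least $k$ candidates remain, apply the oracle to $k$ of the statements "this prefix is correct" and discard one.

Now consider a list of at most $k$ prenex QBFs with $n$ quantifiers each. Substituting both values of the first variable gives at most $2k$ formulas with $n-1$ quantifiers. Compute the candidate strings for these, and choose fewer than $k$ positions that distinguish the candidates. Evaluate the formulas at those positions by one recursive call. This identifies the correct string, and hence evaluates the original list. The recursion is a single chain of depth at most $n$. □

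## 3 Mann type iterations that decide quantified formulas

**Theorem 3.1** *Fix $k\ge1$, $\kappa\in(0,1/2]$ and $\delta\in(0,1)$. From QBFs $\Phi_1,\dots,\Phi_k$ one can compute in polynomial time a rational orthogonal matrix $S$, a rational matrix $A$ with $k$ rows, a rational unit vector $x_0$ and an integer $n_0$ with the following properties. For certain coordinate vectors $e_1,\dots,e_k$,*
$$F=\operatorname{span}\{e_1,\dots,e_k\},\qquad\Omega=\operatorname{cone}\{e_1,\dots,e_k\},\qquad x_0\perp F.$$
*Every $\kappa$-admissible sequence starting at $x_0$ satisfies, for all $n\ge n_0$:*

(i) *$\|x_n\|\le\delta$ if all the formulas are false;*

(ii) *$\|x_n-e_j\|\le\delta$ if $\Phi_j$ is the only true formula.*

*The construction also gives a diagonal matrix $J$ with diagonal entries $\pm1$ such that $JSJ=S^{-1}$, $AJ=A$ and $Je_j=e_j$ for all $j$.*

The idea is as follows. Each bit of a game is represented by a phase, and later bits rotate much faster than earlier ones. Along the free orbit of $x_0$, the violation of the inequality is a modulated copy of the payoff. Each chance bit has an auxiliary plane, whose coordinates can adapt to the earlier bits but not to that bit. If the value is small, these planes absorb the violation by Lemma 2.2, and Mann's averaging slowly damps the orbit. If the game is uniformly winnable, their contribution averages to zero under the winning strategy. The orbit then slides along the boundary of the half-space towards $e_j$, with almost no loss of norm.

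*Proof* There are seven steps.

STEP 1. *Construction of the data.*

Choose a rational $\gamma>0$ with $k\gamma\le1$ and $6\sqrt\gamma\le\delta$. Lemma 2.1 with $\epsilon=\gamma^2$ turns $\Phi_j$ into a game $G_j$ of arity at most $r$. Number the bits of all the games consecutively from $1$ to $m$, and let $\Lambda_j$ be the set of chance indices of $G_j$.

Constants in $O(\cdot)$ depend only on $k,\kappa,\gamma,r$. The symbol $o(1)$ refers to $m\to\infty$ and is uniform over the games and the admissible sequences. By adding unused bits, we may assume that $m$ exceeds any given constant. Put
$$\zeta=2^{-m},\qquad L=2^{m(m+2)},\qquad N_i=L^{2i},\qquad\ell_i=L^{i-1/2},\qquad N=N_m^3,$$
$$h=\frac{\gamma^2}{(2\pi N)^2},\qquad T=\Big\lceil\frac2{\kappa\gamma^3}\Big\rceil+2.$$
Then
$$N_{i-1}/\ell_i^2=\ell_i^2/N_i=1/L. \tag{3.1}$$

Let $\theta(s)=(\cos2\pi s,\sin2\pi s)$ and $v(s)=2^{-1/2}(1,\theta(s))\in\mathbb R^3$. The vectors $v(0)$ and $v(1/2)$ are orthonormal, and
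$$\langle v(s),v(\tau/2)\rangle=\tfrac12\big(1+(-1)^\tau\cos2\pi s\big)\qquad(\tau\in\{0,1\}).$$

Suppose that $G_j$ has $M$ constraints. In $\mathcal E_j=\bigoplus_c(\mathbb R^3)^{\otimes I_c}$ write $v_{c,\tau}=\bigotimes_{i\in I_c}v(\tau_i/2)$ for $\tau\in\{0,1\}^{I_c}$, and define
$$b^{(j)}=M^{-1/2}\bigoplus_c|\Sigma_c|^{1/2}v_{c,0},\qquad u^{(j)}=M^{-1/2}\bigoplus_c|\Sigma_c|^{-1/2}\sum_{\tau\in\Sigma_c}v_{c,\tau}.$$
Thus $\|u^{(j)}\|=1$ and $\|b^{(j)}\|\le2^{r/2}$. Let $U_j(t)$ rotate each factor with index $i$ about its first axis through the angle $2\pi N_it$. Then
$$H_j(t):=\langle U_j(t)b^{(j)},u^{(j)}\rangle\in[0,1]$$
is the expected payoff of $G_j$ when the bits are independent and $\mathbb E(-1)^{\sigma_i}=\cos2\pi N_it$.

On $\mathcal E=\mathcal E_1\otimes\dots\otimes\mathcal E_k\otimes\mathbb R^2$, let $U(t)$ be the tensor product of the $U_j(t)$ and the plane rotation through $2\pi Nt$. Put
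$$u=u^{(1)}\otimes\dots\otimes u^{(k)}\otimes\theta(0),$$
and obtain $b_j$ from $u$ by replacing $u^{(j)}$ with $b^{(j)}$. Then
$$|\langle U(t)b_j,u\rangle|\le H_j(t). \tag{3.2}$$

The space $\mathbb R^d$ is the orthogonal sum of three parts:

- the *reservoir* $\mathbb R^2\otimes\mathcal E$;
- one *auxiliary plane* for each chance index $i$, in which $\theta_i(s)$ denotes the copy of $\theta(s)$;
- the space $\mathbb R^k$, with basis $e_1,\dots,e_k$.

Since $k$ and $r$ are fixed, $d$ is polynomially bounded. Define
$$p(t)=(\cos t,\sin t)\otimes u,\qquad\hat a_j(t)=(\cos t,\sin t)\otimes U(t)b_j-\gamma e_j,$$
$$a_j(t)=\hat a_j(t)+\sum_{i\in\Lambda_j}\ell_i\theta_i(N_it).$$
The indicated rotations form a group $e^{tB}$, with $B$ skew-symmetric, and $a_j(t)=e^{tB}a_j(0)$. The eigenvalues of $B$ have modulus $2\pi N+O(N_m)$ on the reservoir, $2\pi N_i$ on the $i$th auxiliary plane, and $0$ on $\mathbb R^k$.

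Choose a rational skew-symmetric $\tilde B$ and rational vectors $\tilde a_j$ with
$$\|\tilde B-hB\|\le h/N,\qquad\|\tilde a_j-a_j(0)\|\le1/N,$$
leaving the zero entries and the entries $-\gamma$ unchanged. Let $A$ have rows $\tilde a_j$, and let
$$S=(I-\tilde B/2)(I+\tilde B/2)^{-1}.$$
Let $x_0$ be a rational unit vector in the reservoir within $1/N$ of $p'(0)=(0,1)\otimes u$. Stereographic projection provides such a vector. Take an integer $n_0\ge T/(\kappa h)$. All these data can be computed in polynomial time, because $\log N=O(m^3)$.

The matrix $S$ is a rotation, and
$$\|S-e^{-hB}\|=O(h/N),\qquad\|S-I\|=O(1/N),\qquad\|A\|^2=O(N_m). \tag{3.3}$$
The bounds on the eigenvalues give $F=\ker\tilde B=\mathbb R^k$. Since $\langle\tilde a_j,e_l\rangle$ equals $-\gamma$ for $l=j$ and $0$ otherwise, $\Omega$ is the stated cone.

Let $J$ change the sign of the sine coordinate in every tensor factor and every auxiliary plane, and let it fix $\mathbb R^k$. Then $JBJ=-B$ and $Ja_j(0)=a_j(0)$. These identities depend only on the positions of the zero entries, so they survive the rounding. This proves the assertions about $J$.

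By Proposition 2.1 (ii), it remains to prove the estimate in (i) or (ii) at a single index $n_1\le n_0$.

STEP 2. *The iteration in a rotating frame.*

Fix an admissible sequence and put
$$\nu_n=(1-\alpha_n)\mu_n,\qquad h_n=(1-\alpha_n)h,\qquad t_n=\sum_{l<n}h_l,$$
$$X_n=e^{t_nB}x_n,\qquad Y_n=e^{t_nB}(x_n-A^*\nu_n).$$
We consider only indices with $t_n\le T$, and these satisfy $n\le T/(\kappa h)$. By (b) and convexity, $\|Y_n\|\le\|X_n\|\le1$. By (2.1), step $n$ increases the $e_j$ coordinate by $\gamma\nu_{n,j}$. Hence
$$\sum_n\nu_{n,j}\le1/\gamma. \tag{3.4}$$

Let $S_n=\alpha_nI+(1-\alpha_n)S$. Let $D_n$ be multiplication by $\rho_n=1-\frac12\alpha_n\gamma^2h_n$ on the reservoir and the identity on its orthogonal complement. Apply the expansion
$$e^{\mathrm i(1-\alpha)y}\big(\alpha+(1-\alpha)e^{-\mathrm iy}\big)=1-\tfrac12\alpha(1-\alpha)y^2+O(|y|^3)$$
to the eigenvalues $\mathrm iy$ of $hB$. With (3.3), it gives
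$$\|e^{h_nB}S_n-D_n\|=O(hN_m/N).$$
Moreover, $D_n$ commutes with $B$, and
$$x_{n+1}=S_n(x_n-A^*\nu_n)+(S_n-S)A^*\nu_n.$$
Writing $r_n=(h+\|\nu_n\|)N_m^{-2}$, we obtain
$$X_{n+1}=D_nY_n+O(r_n),\qquad Y_n=X_n-\sum_j\nu_{n,j}a_j(t_n)+O(r_n),\qquad\sum_nr_n=O(N_m^{-2}). \tag{3.5}$$

Set $X(t)=X_n$ on $[t_n,t_{n+1})$. Let $\hat X(t)$ be its component orthogonal to the auxiliary planes. Let $w_i(t)\in\mathbb R^2$ be $\ell_i$ times its component in the $i$th plane. Thus
$$\langle a_j(t),X(t)\rangle=\langle\hat a_j(t),\hat X(t)\rangle+\sum_{i\in\Lambda_j}\langle w_i(t),\theta(N_it)\rangle. \tag{3.6}$$
By (3.4) and (3.5), the total variations on $[0,T]$ satisfy
$$\operatorname{Var}\hat X=O(1),\qquad\operatorname{Var}w_i=O(\ell_i^2). \tag{3.7}$$

On $[t_n,t_{n+1})$ we have $\langle a_j(t),X(t)\rangle=(Ax_n)_j+O(N_m/N)$. Condition (c) and (3.4) give $\sum_nh_n\|(Ax_n)_+\|=O(hN_m)$. Therefore
$$\int_0^T\langle a_j(t),X(t)\rangle_+\,dt=O(1/L). \tag{3.8}$$

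STEP 3. *The auxiliary terms are close to martingale differences and are bounded in $L^1$.*

Write $\|\cdot\|_1$ for the norm of $L^1[0,T]$. An *$i$-cell* is an interval $[l/N_i,(l+1)/N_i)$ with $l$ an integer. Let $[t]_i$ be the left end of the $i$-cell containing $t$, and let $\mathsf E_i$ denote averaging over $i$-cells. For a chance index $i$ put
$$\bar w_i(t)=w_i([t]_i),\qquad g_i(t)=\big\langle\bar w_i(t),\theta(N_i[t]_{i+1})\big\rangle.$$
The function $g_i$ is constant on $(i+1)$-cells. It changes sign when the two halves of an $i$-cell are exchanged by translation. We claim that
$$\|w_i\|_1=O(1),\qquad\big\|g_i-\langle w_i,\theta(N_i\,\cdot)\rangle\big\|_1=O(1/L). \tag{3.9}$$

Indeed, fix $j$ and let $W=\max_{i\in\Lambda_j}\|\bar w_i\|_1$. By (3.1) and (3.7),
$$\|w_i-\bar w_i\|_1\le N_i^{-1}\operatorname{Var}w_i=O(1/L).$$
So the second norm in (3.9) is $O((1+W)/L)$.

The function $g=\sum_{i\in\Lambda_j}g_i$ has integral zero. By (3.6) and (3.8),
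$$\|g\|_1=2\int_0^Tg_+\,dt=O(1)+O\big(m(1+W)/L\big).$$
Since $g_i=\mathsf E_{i+1}g-\mathsf E_ig$, we have $\|g_i\|_1\le2\|g\|_1$.

On the other hand, $\|g_i\|_1\ge\frac12\|\bar w_i\|_1$. This holds because $|\cos|\ge\cos^2$, and $\cos^2$ has mean $1/2$ over $L^2$ equally spaced angles. Hence $W\le O(1)+O(m/L)W$. For large $m$ this gives $W=O(1)$, and (3.9) follows.

STEP 4. *A comparison inequality.*

Suppose that $\Phi_j$ is false. Take the expectation of the inequality of Lemma 2.2 under the product distribution that defines $H_j(t)$. This gives
$$H_j(t)\le\gamma^2+\sum_{i\in\Lambda_j}\Delta_i(t)\cos2\pi N_it.$$
Here $\Delta_i(t)$ is a multilinear function of the numbers $\cos2\pi N_lt$ with $l<i$, bounded by $1/2$ on the whole cube. In particular, $|\Delta_i'|=O(N_{i-1})$. Define
$$\eta(t)=\sum_{j:\ \Phi_j\text{ false}}\Big(\gamma e_j-\sum_{i\in\Lambda_j}\ell_i^{-1}\Delta_i(t)\theta_i(0)\Big).$$
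Then $\|\eta(t)\|^2\le\gamma+o(1)$, and
$$\langle a_j(t),\eta(t)\rangle\le-H_j(t)\ \text{ if $\Phi_j$ is false},\qquad\langle a_j(t),\eta(t)\rangle=0\ \text{ if $\Phi_j$ is true}. \tag{3.10}$$

Let $t_{n_1}\le T-1$. Let $\xi_0=p'(0),\xi_1,\dots,\xi_{n_1}$ be vectors of norm at most $1$ that are orthogonal to the auxiliary planes. Suppose that $Z_n=\xi_n+\eta(t_n)$ satisfies
$$\langle a_j(t_n),Z_n\rangle\le0\qquad\text{for all $j$ and all $n<n_1$}. \tag{3.11}$$
We claim that
$$\|X_{n_1}-Z_{n_1}\|^2\le\gamma+o(1)+2\sum_{n<n_1}\langle X_{n+1}-Z_{n+1},D_n\xi_n-\xi_{n+1}\rangle. \tag{3.12}$$

Indeed, (3.5) and (3.11) give $\langle Y_n,Z_n\rangle\ge\langle X_n,Z_n\rangle-O(r_n)$. Since $\|Y_n\|\le\|X_n\|$ and $\|D_n\|\le1$, it follows that
$$\|X_{n+1}-D_nZ_n\|^2\le\|X_n-Z_n\|^2+O(r_n).$$
The inequality $\|x\|^2\le\|x-y\|^2+2\langle x,y\rangle$ now yields
$$\|X_{n+1}-Z_{n+1}\|^2\le\|X_n-Z_n\|^2+O(r_n)+2\langle X_{n+1}-Z_{n+1},D_nZ_n-Z_{n+1}\rangle.$$
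We sum over $n<n_1$, using $\|X_0-Z_0\|^2\le\gamma+o(1)$ and
$$D_nZ_n-Z_{n+1}=(D_n\xi_n-\xi_{n+1})+\big(\eta(t_n)-\eta(t_{n+1})\big).$$
The increments of $\eta$ contribute at most
$$\sum_iO(N_{i-1}\ell_i^{-2})\sum_{n<n_1}h_n\big(\|w_i(t_{n+1})\|+1\big)=O(m/L),$$
by (3.1), (3.9) and $h_n\le h_{n+1}/\kappa$. This proves (3.12).

STEP 5. *Proof of* (i).

Let $n_1$ be the last index with $t_{n_1}\le T-1$, and take $\xi_n=\rho_0\cdots\rho_{n-1}\,p'(0)$. Condition (3.11) follows from (3.2) and (3.10). The sum in (3.12) vanishes, and
$$\|\xi_{n_1}\|\le\exp\big(-\tfrac12\kappa\gamma^2(T-2)\big)\le e^{-1/\gamma}\le\gamma.$$
Hence $\|x_{n_1}\|\le2\sqrt\gamma+\gamma+o(1)\le\delta$.

STEP 6. *A true formula enforces an averaged inequality.*

Suppose that $\Phi_j$ is true. Put
$$\omega=\frac{\gamma}{\sqrt{1+\gamma^2}},\qquad T_1=\frac\pi{2\omega},\qquad\bar a(t)=p(t)-\gamma e_j.$$
Note that $T_1\le3/\gamma\le T-2$. Let $\phi(t)=(1-\omega^2)\cos\omega t$ on $[0,T_1]$, and $\phi(t)=0$ afterwards. We claim that
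$$\int_0^T\phi(t)\langle\bar a(t),X(t)\rangle\,dt\le o(1). \tag{3.13}$$

Let $\sigma\in\{0,1\}^m$ be random. The bits of $G_j$ are generated by a strategy that witnesses uniform winnability, and all other bits are $0$. With braces denoting fractional parts, define
$$\psi(t)=\zeta^{-m-1}\,\mathbf 1\big[\{Nt\}<\zeta\big]\;\mathbb E\prod_{i=1}^m\mathbf 1\Big[\{N_it\}\in\frac{\sigma_i}2+[0,\zeta)\Big].$$
Then $0\le\psi\le\zeta^{-m-1}=\zeta L$.

The $i$th indicator in the product is constant on $(i+1)$-cells and has mean $\zeta$ on $i$-cells. The indicator involving $N$ has mean $\zeta$ on $(m+1)$-cells. Therefore
$$\mathsf E_{i+1}\psi(t)=\zeta^{-i}\,\mathbb E\prod_{l\le i}\mathbf 1\Big[\{N_lt\}\in\frac{\sigma_l}2+[0,\zeta)\Big]\qquad(0\le i\le m).$$
In particular, $\mathsf E_1\psi=1$. For $i\in\Lambda_j$, the bit $\sigma_i$ is fair and independent of the earlier bits. So $\mathsf E_{i+1}\psi$ is unchanged when the halves of an $i$-cell are exchanged, whereas $g_i$ changes sign. Hence
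$$\mathsf E_1(\psi g_i)=0\qquad(i\in\Lambda_j). \tag{3.14}$$

Consider the times at which all the indicators belonging to a given $\sigma$ equal $1$. In each $1$-cell, their normalized $\psi$-mass is the probability of $\sigma$. At these times, $U(t)b_j$ is within $O(\zeta)$ of the vector obtained from $u$ by replacing $u^{(j)}$ with
$$M^{-1/2}\bigoplus_c|\Sigma_c|^{1/2}v_{c,\sigma|_{I_c}}.$$
Since $\sigma|_{I_c}$ is uniform on $\Sigma_c$, this last vector has expectation exactly $u^{(j)}$. Thus
$$\mathsf E_1\big(\psi\,U(\cdot)b_j\big)=u+O(\zeta). \tag{3.15}$$

Now multiply (3.6) by $\phi([t]_1)\psi(t)$ and integrate over $[0,T]$.

- The left side is at most $O(\zeta)$, by (3.8).
- The sum over $\Lambda_j$ contributes $O(m\zeta)$, by (3.9) and (3.14).
- In the remaining term, replace $\hat X(t)$ and $(\cos t,\sin t)$ by their values at $[t]_1$. By (3.7), this costs $O(\zeta L/N_1)$. Apply (3.15) and $\mathsf E_1\psi=1$, and then replace $[t]_1$ by $t$ again. The result is the integral in (3.13), up to $o(1)$.

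This proves (3.13).

STEP 7. *Proof of* (ii).

Suppose that $\Phi_j$ is the only true formula. On $[0,T_1]$ consider the curve of unit vectors
$$\xi(t)=\cos(\omega t)\,p'(t)+\omega\sin(\omega t)\big(p(t)+\gamma^{-1}e_j\big).$$
Since $p''=-p$ and $\omega^2=\gamma^2(1-\omega^2)$, we have
$$\xi(0)=p'(0),\qquad\xi'=-\phi\,\bar a,\qquad\langle\bar a,\xi\rangle=0,\qquad\|\xi(T_1)-e_j\|\le\gamma. \tag{3.16}$$
Let $n_1$ be the last index with $t_{n_1}\le T_1$, and take $\xi_n=\xi(t_n)$. By (3.2),
$$\langle a_j(t),\xi(t)\rangle=\omega\sin(\omega t)\big(\langle U(t)b_j,u\rangle-1\big)\le0,$$
and $\langle a_l(t),\xi(t)\rangle\le H_l(t)$ for $l\ne j$. Together with (3.10), this gives (3.11).

In (3.12) we now have
$$D_n\xi_n-\xi_{n+1}=(D_n-I)\xi_n+\int_{t_n}^{t_{n+1}}\phi(t)\bar a(t)\,dt.$$
The first term has norm at most $\gamma^2h_n/2$, and $\|X_{n+1}-Z_{n+1}\|\le3$. Its total contribution is therefore at most $3\gamma^2T_1\le9\gamma$.

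For the second term, $\bar a$ is orthogonal to $\eta$ and to the auxiliary planes. By (3.16), $\langle\bar a(t),Z_{n+1}\rangle=O(h)$ on $[t_n,t_{n+1}]$. By (3.7), replacing $X_{n+1}$ by $X(t)$ costs $O(h)$ in total. So the contribution of this term is
$$2\int_0^T\phi\,\langle\bar a,X\rangle\,dt+O(h)\le o(1),$$
by (3.13).

Consequently $\|X_{n_1}-Z_{n_1}\|^2\le10\gamma+o(1)$. Since $e^{tB}$ fixes $e_j$,
$$\|x_{n_1}-e_j\|=\|X_{n_1}-e_j\|\le\sqrt{10\gamma}+\sqrt\gamma+\gamma+o(1)\le6\sqrt\gamma\le\delta.\qquad\square$$

## 4 Mann type extragradient-like and relaxed $CQ$ algorithms

Fix rational parameters $\alpha_n=\alpha\in(0,1)$, $\beta_n=\beta\in(0,1]$ and $\lambda_n=\lambda\in(0,2)$. An *instance* is a rational triple $(S,A,x_0)$ with $S$ orthogonal and $1/2\le\|A\|\le1$. It is *centred* if $x_0\perp F$.

Since $0\in\Omega$, Theorem 3.2 of [7] shows that (1.1) converges to a point $z\in\Omega$. To *$\varepsilon$-approximate the limit* is to output a rational vector $y$ with
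$$\|y-z\|\le\varepsilon R,\qquad R=\operatorname{dist}(x_0,\Omega).$$
Put $\varepsilon_1=1/2$, and $\varepsilon_k=\sqrt{1-1/k}$ for $k\ge2$.

**Theorem 4.1** *Let $\varepsilon>0$ be fixed, and let the dimension $d$ be part of the input.*

(i) *For fixed $k$ and $\varepsilon<\varepsilon_k$, it is PSPACE-hard to $\varepsilon$-approximate the limit, even on centred instances.*

(ii) *For fixed $k$ and $\varepsilon>\varepsilon_k$, the limit can be $\varepsilon$-approximated in polynomial time, on all instances if $k=1$ and on centred instances if $k\ge2$.*

(iii) *If $k$ is part of the input, the problem is PSPACE-hard for $\varepsilon<1$ and solvable in polynomial time for $\varepsilon\ge1$.*

(iv) *In all cases the problem is solvable in polynomial space.*

*Proof* STEP 1. *Hardness.*

Apply Theorem 3.1 with $\kappa=\min\{\alpha,1-\alpha,\lambda/8\}$ and $\delta<\varepsilon_k-\varepsilon$. Rescale $A$ by a rational factor so that $1/2\le\|A\|\le1$. The instance is centred, $R=1$, and (1.1) is $\kappa$-admissible. Let $y$ be an $\varepsilon$-approximation of its limit.

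If $k=1$, then $\Phi_1$ is true exactly when $\langle y,e_1\rangle>1/2$.

Let $k\ge2$, and suppose that at most one formula is true. Every vector $y$ satisfies
$$\frac1k\sum_j\|y-e_j\|^2\ge1-\frac1k.$$
If $\Phi_j$ is true, then $\|y-e_j\|\le\varepsilon+\delta<\varepsilon_k$. So an index that maximizes $\|y-e_j\|$ names a false formula. Lemma 2.3 completes the proof of (i).

STEP 2. *The algorithm for one inequality.*

Let $a$ be the row of $A$, and put $a_F=P_Fa$. By (2.1), $z=P_Fx_0-sa_F$ for some $s\ge0$. If $a_F=0$, this determines $z$.

Otherwise $P_\Omega x_0=P_Fx_0-s_0a_F$, where $s_0$ is the least nonnegative number for which this point lies in $\Gamma$. Hence $s\ge s_0$. By (1.3), $z$ lies on a segment of length $R$ with midpoint
$$P_\Omega x_0-\frac R2\,\frac{a_F}{\|a_F\|}.$$
This point is within $R/2$ of $z$. It can be computed to any required precision by linear algebra and a square root.

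STEP 3. *The algorithm for centred instances with $k\ge2$.*

Here $R=\|x_0\|$, and by homogeneity we may describe the case $R=1$. By (2.1), $z$ belongs to the unit ball and to the polyhedral cone
$$K=\Omega\cap\{-P_FA^*\mu:\mu\ge0\}.$$
This cone has dimension at most $k$. If $x=-P_FA^*\mu$ and $x'$ belong to $K$, then $\langle x,x'\rangle=-\langle\mu,Ax'\rangle\ge0$.

We may assume $K\ne\{0\}$, and we argue as in Jung's theorem. Let $y_0$ be the point of least norm in the convex hull of the unit vectors of $K$. Since their inner products are nonnegative, $y_0\ne0$. By Carathéodory's theorem in the supporting hyperplane at $y_0$, this point is a convex combination of at most $k$ of these vectors. Hence $\|y_0\|^2\ge1/k$.

The vector $y_1=y_0/(\sqrt k\,\|y_0\|)$ therefore satisfies $\langle y_1,x\rangle\ge\|x\|/k$ on $K$. For $x\in K$ with $\|x\|\le1$,
$$\|x-y_1\|^2\le\|x\|^2-\frac{2\|x\|}k+\frac1k\le1-\frac1k.$$
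Thus the set $K_1=\{x\in K:\|x\|\le1\}$ lies in a ball of radius $\varepsilon_k$.

To find an almost optimal centre, take a sufficiently fine net of the unit ball of the range of $P_FA^*$. Its size depends only on $k$ and $\varepsilon$. Keep the net points whose distance from $K_1$ is at most about the mesh. These distances are found by projecting onto $K$, which is a convex quadratic program [17], and truncating the norm. Output a net point that minimizes the largest distance to the points kept. This proves (ii).

Assertion (iii) follows from (i), from $\varepsilon_k\to1$, and from (1.3), because $P_\Omega x_0$ is computable in polynomial time [17].

STEP 4. *Polynomial space.*

Write (1.1) as $x_{n+1}=\mathcal Tx_n$. The mapping $\mathcal T$ is nonexpansive, and for $p\in\mathrm{Fix}(\mathcal T)\supseteq\Omega$,
$$\|\mathcal Tx-p\|^2\le\|x-p\|^2-\alpha\|x-\mathcal Tx\|^2.$$
The signs of $Ax$ and $Ay$ in one step of (1.1) divide $\mathbb R^d$ into closed polyhedral cones on which $\mathcal T$ is linear. Each cone and its matrix have a rational description of polynomial size, and each cone contains the fixed point $0$.

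Hoffman's error bound [16], with the usual determinant estimate [21], can be applied on each cone. It gives
$$\operatorname{dist}(x,\mathrm{Fix}(\mathcal T))\le2^q\|x-\mathcal Tx\|,$$
where $q$ is a polynomial in the input length. So each step multiplies the squared distance to $\mathrm{Fix}(\mathcal T)$ by at most $1-\alpha4^{-q}$.

Fejér monotonicity gives $\|x_n-z\|\le2\operatorname{dist}(x_n,\mathrm{Fix}(\mathcal T))$. Thus exponentially many steps suffice. By nonexpansiveness, rounding errors at most add up. Since $R$ is zero or at least inverse exponential in a polynomial of the input length, polynomially many digits suffice. This proves (iv). □

**Remark 4.1** Unless P = PSPACE, the limit (1.2) is not the solution of any optimization problem or variational inequality that can be set up and solved in polynomial time. This holds already for one half-space, and even if an error $\varepsilon R$ with $\varepsilon<1/2$ is allowed. Tuning the parameters does not help. The same instance works for all parameter sequences in the ranges of Proposition 2.1 (i), including adaptively chosen ones.

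**Remark 4.2** Theorem 4.1 (i) also holds for the Mann type relaxed $CQ$ algorithm [7, (5.2)], with level functions $c\equiv-1$ and $q(y)=\max_jy_j$. For $k=1$ this algorithm coincides with (1.1).

In general, it replaces $Q$ by $Q_n=\{y:\langle s_n,y\rangle\le0\}$, where $s_n\in\partial q(Ax_n)$ is a probability vector. The mapping $I-P_{Q_n}$ takes values in $[0,\infty)^k$, and
$$\|(I-P_{Q_n})Ax_n\|\ge k^{-1/2}\|(Ax_n)_+\|.$$
The proof of Proposition 2.1 (i) then shows that the sequence is $\kappa/\sqrt k$-admissible, so Theorem 3.1 applies.

## 5 Douglas–Rachford algorithm

For intersecting closed convex sets $W_1$ and $K$ in $\mathbb R^d$, the Douglas–Rachford iteration is
$$x_{n+1}=\tfrac12x_n+\tfrac12(2P_{W_1}-I)(2P_K-I)x_n. \tag{5.1}$$
It converges, and $P_Kx_n$ tends to a point $z\in W_1\cap K$ [18]. When both sets are subspaces, $z$ is the projection of $x_0$ onto their intersection [2]. One added inequality makes $z$ hard to predict.

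**Theorem 5.1** *Fix $\delta\in(0,1/2)$. Consider rational subspaces $W_1,W_2\subseteq\mathbb R^d$, a nonzero rational vector $a\in W_2$ and a rational unit vector $x_0$, with $d$ part of the input. Let*
$$K=\{x\in W_2:\langle a,x\rangle\le0\}.$$
*It is PSPACE-hard to distinguish $\|z\|\le\delta$ from $\|z-e_1\|\le\delta$, even when $W_1\cap K$ is the ray through a coordinate vector $e_1\perp x_0$.*

*Proof* Apply Theorem 3.1 with $k=1$ and $\kappa=1/2$, and let $a$ be the row of $A$. Since $JSJ=S^{-1}$, the orthogonal matrix $SJ$ is symmetric. Hence the rational subspaces $W_1=\mathrm{Fix}(SJ)$ and $W_2=\mathrm{Fix}(J)$ satisfy
$$2P_{W_1}-I=SJ,\qquad2P_{W_2}-I=J.$$
We have $a\in W_2$ and $W_1\cap W_2=\mathbb Re_1$. So $W_1\cap K$ is the ray through $e_1$.

Put $\mu(x)=2\langle a,x\rangle_+/\|a\|^2$. Because $a\in W_2$,
$$(2P_K-I)x=Jx-\mu(x)a=J\big(x-\mu(x)a\big).$$
Thus (5.1) becomes
$$x_{n+1}=\tfrac12x_n+\tfrac12S\big(x_n-\mu(x_n)a\big).$$
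This sequence is $\frac12$-admissible, since $\|x-\mu(x)a\|=\|x\|$. By Theorem 3.1, it eventually stays within $\delta$ of $e_1$ if $\Phi_1$ is true, and within $\delta$ of $0$ otherwise. The same holds for $P_Kx_n$, because $P_K$ is nonexpansive and fixes both points. □
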